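# Separating Compressor-Aware Potential Cuts over All Terminal Sets

Claude

*Autonomous unpublished manuscript*

We consider the design of potential-based flow networks with compressors. Kroner and Joormann gave valid inequalities for gas networks of this kind and separated them in polynomial time when the two terminal sets are prescribed. We treat all terminal sets at once, taking as required flow the amount that the balances force from one set to the other.

Deciding whether one of their inequalities is violated is then strongly NP-hard, even with a single entry. Nevertheless, if the network has a single entry or a single exit, a linear relaxation of polynomial size implies all of them. For an arbitrary set $T$ of entries and exits, a linear relaxation of size $|T|^{O(1/\varepsilon)}$ times a polynomial implies all of them up to an additive error that corresponds to an $\varepsilon$-fraction of the total supply.

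The exponential dependence on $1/\varepsilon$ is unavoidable. There are networks on which, for some $\varepsilon=\Theta(1/|T|)$, every linear relaxation with this guarantee has size $2^{\Omega(1/\varepsilon)}$.

## 1 Introduction

Kroner and Joormann [10] study cutting planes for the design of potential-based flow networks with compressors. In this problem one buys a cheapest set of arcs of a directed graph so that given supplies can be sent to given demands. Sending $f$ units through a pipe of resistance $\beta$ lowers the potential by $\beta f^r$, where $r=2$ for gas. A compressor can raise the potential by a bounded amount, and all potentials must stay within prescribed bounds.

Their inequalities, which we call *potential cuts*, extend those of Börner et al. [3] for networks without compressors. Each is given by two disjoint terminal sets $X$ and $Y$, an amount $F$ of flow that must travel from $X$ to $Y$, and $k$ nested cuts between them. It asks for enough conductance on the cuts and grants a credit for every compressor built between the first and the last cut.

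The main theorem of [10] finds a most violated potential cut by a minimum-cut computation, provided that $X$, $Y$ and $k$ are fixed. There are exponentially many terminal sets, however. Börner et al. search through all of them by submodular function minimization, and Kroner and Joormann point out that their procedure loses this ability. The obstacle is that the credit is proportional to $F$, so the inequality contains a product of two quantities that both depend on the cuts.

Let $T$ be the set of entries and exits and $B$ the total supply. As in [3], we let $F$ be the flow from $X$ to $Y$ that the balances force. We prove four results.

1. We strengthen the potential cuts to *level inequalities*. These need no disjoint cutsets, hold for every $r>0$, and allow for bypasses and valves. For fixed $X$, $Y$ and $k$ they are still separated by one minimum cut (Propositions 4.4 and 5.2).
2. Deciding whether some potential cut is violated is strongly NP-hard, even with a single entry (Theorem 5.1).
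3. Our main result (Theorem 5.5) gives, for each $m\ge1$, a linear relaxation of size $O(|T|^{2m}|V|^3|A|)$. It implies the inequalities for all terminal sets and all $k<|V|$ simultaneously, with the credits multiplied by $1/(1-q^m)$ for an explicit $q=q(X,Y)<1$. With a single entry or a single exit we have $q=0$, so $m=1$ loses nothing. In general, $m=\lceil1/\varepsilon\rceil$ loses at most $\varepsilon B$ units of flow on the right-hand side.
4. With many entries and exits, no linear relaxation of polynomial size implies all potential cuts, and an error of $\varepsilon B$ can require size $2^{\Omega(1/\varepsilon)}$ (Theorem 5.9).

Results 2 and 3 are compatible because the relaxation separates a larger class of valid inequalities. It may cut off a point that satisfies every potential cut.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 derives the level inequalities, and Section 5 contains the results on separation.

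## 2 Related Work

Potential-based flows go back to Birkhoff and Diaz [2]. For their design, Borraz-Sánchez et al. [4] give a conic relaxation and Humpola et al. [8] derive valid inequalities from dual information. Tasseff et al. [16] obtain energy inequalities for water networks with pumps. Chan et al. [7] round a convex relaxation of the electrical case with two terminals.

Our relaxation uses two standard tools. One is to split a flow into commodities, as Rardin and Wolsey [12] do for fixed-charge networks. In that setting, too, choosing the cut is a central difficulty, which Ortega and Wolsey [11] address heuristically. The other is the reformulation–linearization technique [14, 15], which we apply to the amounts shipped between entries and exits. The auxiliary graph in Section 5.2 is that of Ishikawa [9], see also [1], with one additional arc per compressor. Our lower bound uses the factorization method of Yannakakis [17] and adapts Rothvoss's proof for the matching polytope [13]. Braun and Pokutta [6] extended that result to approximate formulations.

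The closest works are [3] and [10]. Börner et al. [3, Theorem 6] handle all terminal sets but no compressors. Kroner and Joormann [10, Theorem 5.9] handle compressors but only fixed terminal sets. From [10] we take traversals, level functions, the potential budget along a path, and subadditive compressor credits.

## 3 Preliminaries

Let $G=(V,A)$ be a weakly connected directed multigraph without loops, and let $n=|V|$. The arcs are divided into pipes $A^p$ and compressors $A^c$. Fix a degree $r>0$. Arc $a$ has resistance $\beta_a>0$, conductance $\mu_a=\beta_a^{-1/r}$ and maximal boost $\gamma_a\ge0$, where $\gamma_a=0$ for pipes.

The balances $b\in\mathbb R^V$ sum to zero. Put $b_v^\pm=\max\{0,\pm b_v\}$ and $B=b^+(V)$. The *entries* $T^+$ and *exits* $T^-$ are the nodes of positive and negative balance, and $T=T^+\cup T^-$. A design $z\in\{0,1\}^A$ is *feasible* if there are $f,\pi,\alpha$ with

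$$
\begin{aligned}
&\textstyle\sum_{a\in\delta^+(v)}f_a-\sum_{a\in\delta^-(v)}f_a=b_v,\quad \underline\pi_v\le\pi_v\le\bar\pi_v &&\forall v\in V,\\
&\pi_u-\pi_v+\alpha_a=\beta_a\operatorname{sign}(f_a)|f_a|^r &&\forall a=(u,v)\in A\text{ with }z_a=1,\\
&|f_a|\le\bar f_az_a,\quad 0\le\alpha_a\le\gamma_az_a &&\forall a\in A,\\
&f_a\ge0&&\forall a\in A^c.
\end{aligned}\tag{1}
$$

For $r=2$ these are the constraints of model (4) in [10]. Let $\Pi=\max_v\bar\pi_v-\min_v\underline\pi_v$, and assume $\Pi>0$.

A *traversal* is an arc together with a direction in which it can carry flow. A pipe has two traversals and a compressor has one. Let $\bar A$ be the set of traversals. For a traversal $e=(u,v)$ we write $\mu_e,\gamma_e,z_e$ for the values of its arc, and $f_e$ for the flow in its direction. Paths consist of traversals. We assume that $b$ can be routed along traversals, since otherwise no design is feasible. Every solution of (1) satisfies

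$$
f_e>0\quad\Longrightarrow\quad z_e=1\ \text{ and }\ (f_e/\mu_e)^r\le\pi_u-\pi_v+\gamma_e. \tag{2}
$$

For disjoint $X,Y\subseteq V$, the *required flow* is

$$
F=F(X,Y):=\min\{b(S):X\subseteq S\subseteq V\setminus Y\}=b^+(X)+b^-(Y)-B .
$$

This is the value used in [3], while [10] leaves it as a parameter. We call $X,Y$ *terminal sets* if $F>0$. In that case there is a path from $X$ to $Y$.

Let $\delta^{\rm out}(S)$ be the set of arcs that have a traversal leaving $S$. A *disjoint cut sequence* $\mathcal S$ consists of sets $X\subseteq S_1\subseteq\dots\subseteq S_k\subseteq V\setminus Y$ for which the sets $\delta^{\rm out}(S_i)$ are pairwise disjoint. Since a path from $X$ to $Y$ meets each of them, $k\le n-1$. Let $C(\mathcal S)$ be the set of compressors that lie neither inside $S_1$ nor inside $V\setminus S_k$. For $r=2$, the *potential cut* of [10, Proposition 4.13] is

$$
\sum_{i=1}^k\sum_{a\in\delta^{\rm out}(S_i)}\mu_az_a+Fk^{3/2}\sum_{a\in C(\mathcal S)}\Big(\frac1{\sqrt\Pi}-\frac1{\sqrt{\Pi+\gamma_a}}\Big)z_a\ \ge\ \frac{Fk^{3/2}}{\sqrt\Pi}. \tag{3}
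$$

## 4 Compressor-Aware Level Inequalities

We share the conductance of each arc among the paths that use it, in proportion to their flow. We first bound the share that one path needs, and then collect the paths according to their entry and exit. The resulting conditions do not refer to terminal sets, which will let us treat all such sets together.

### 4.1 A condition for a single path

Put $\kappa=1+1/r$. For $k\ge1$ and $e\in\bar A$ let

$$
\rho_k=k^\kappa\Pi^{-1/r},\qquad \theta_{k,e}=k^\kappa\big(\Pi^{-1/r}-(\Pi+\gamma_e)^{-1/r}\big).
$$

**Definition 4.1 (Level weights).** A *$k$-level function* is a map $\ell:V\to\{0,\dots,k\}$. It is *$(X,Y)$-admissible* if it equals $0$ on $X$ and $k$ on $Y$. For $e=(u,v)\in\bar A$ define

$$
w_e(\ell)=\max\{0,\ell_v-\ell_u\}^\kappa,\qquad \theta_e(\ell)=\theta_{k,e}\,\mathbf 1\{\ell_u<k,\ \ell_v>0\}.
$$

Set $W_\ell(z)=\sum_{e\in\bar A}w_e(\ell)\mu_ez_e$ and $\Theta_\ell(z)=\sum_{e\in\bar A}\theta_e(\ell)z_e$.

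**Lemma 4.2.** *Let $(z,f,\pi,\alpha)$ satisfy (1) and let $\ell$ be a $k$-level function. Let $P$ be a path from level $0$ to level $k$ with $f_e>0$ for all $e\in P$. Then*

$$
\sum_{e\in P}\Big(w_e(\ell)\frac{\mu_e}{f_e}+\theta_e(\ell)\Big)\ge\rho_k .
$$

*Proof.* Let $P'$ be the subpath that ends at the first node of level $k$ and starts at the last node of level $0$ before it. Then $\theta_e(\ell)=\theta_{k,e}$ on $P'$. Put $\tau_e=(f_e/\mu_e)^r$ and $H=\sum_{e\in P'}\gamma_e$. Summing (2) along $P'$ gives $\sum_{e\in P'}\tau_e\le\Pi+H$.

The level increases along $P'$ add up to at least $k$. Hölder's inequality with the conjugate exponents $\kappa$ and $r+1$ therefore gives

$$
k\le\sum_{e\in P'}\big(w_e(\ell)\tau_e^{-1/r}\big)^{1/\kappa}\tau_e^{1/(r+1)}\le\Big(\sum_{e\in P'}w_e(\ell)\frac{\mu_e}{f_e}\Big)^{1/\kappa}(\Pi+H)^{1/(r+1)} .
$$

Hence $\sum_{e\in P'}w_e(\ell)\mu_e/f_e\ge k^\kappa(\Pi+H)^{-1/r}$.

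The function $H\mapsto\rho_k-k^\kappa(\Pi+H)^{-1/r}$ is concave and vanishes at $0$, so it is subadditive. Its value at $H$ is thus at most $\sum_{e\in P'}\theta_{k,e}$. This proves the bound for $P'$, and the remaining terms of $P$ are nonnegative. $\square$

### 4.2 Aggregation over paths

A *pair* is an element $p=(s,t)$ of $T^+\times T^-$. We write $p$-admissible for $(\{s\},\{t\})$-admissible.

**Lemma 4.3.** *For every feasible design $z$ there are numbers $d_p\ge0$ and vectors $c^p\in\mathbb R_{\ge0}^{\bar A}$, one for each pair $p$, such that*

1. *$\sum_td_{(s,t)}=b_s^+$ for all $s\in T^+$, and $\sum_sd_{(s,t)}=b_t^-$ for all $t\in T^-$;*
2. *$\sum_pc^p_e\le\mu_ez_e$ for all $e\in\bar A$;*
3. *$w(\ell)\cdot c^p+d_p\Theta_\ell(z)\ge d_p\rho_k$ for all $p$, all $k$ and all $p$-admissible $k$-level functions $\ell$.*

*Proof.* Take a solution of (1). Decompose $f$ into cycles and simple paths from entries to exits, using only traversals with $f_e>0$. Let $\lambda_P$ be the flow on path $P$. For $p=(s,t)$, summing over the $s$–$t$ paths of the decomposition, put

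$$
d_p=\sum_P\lambda_P,\qquad c^p_e=\sum_{P\ni e}\lambda_P\frac{\mu_e}{f_e}.
$$

Part 1 is flow conservation. Part 2 holds because the paths through $e$ carry at most $f_e$ in total, and $z_e=1$ if there is such a path. For Part 3, multiply Lemma 4.2 by $\lambda_P$ and sum over the $s$–$t$ paths. Those that contain $e$ carry at most $d_pz_e$. $\square$

**Proposition 4.4.** *Let $X,Y$ be terminal sets and let $\ell$ be an $(X,Y)$-admissible $k$-level function. Every feasible design satisfies the level inequality*

$$
W_\ell(z)+F\,\Theta_\ell(z)\ge F\rho_k. \tag{4}
$$

*For $r=2$, every potential cut (3) has a level inequality with the same $X,Y,k$ and right-hand side whose left-hand side is no larger on $\mathbb R^A_{\ge0}$.*

*Proof.* Let $F'$ be the sum of $d_p$ over the pairs in $X\times Y$. By Lemma 4.3(1), $F'\ge b^+(X)-b^-(V\setminus Y)=F$. Parts 2 and 3 give $W_\ell(z)\ge F'(\rho_k-\Theta_\ell(z))$. Together with $W_\ell(z)\ge0$, this yields (4).

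Given $\mathcal S$, let $\ell_v=|\{i:v\notin S_i\}|$. A traversal $(u,v)$ leaves exactly $\max\{0,\ell_v-\ell_u\}$ of the sets $S_i$, and by disjointness this number is $0$ or $1$. So $W_\ell(z)$ is the first term of (3). A compressor with $\ell_u<k$ and $\ell_v>0$ lies in $C(\mathcal S)$, so $F\Theta_\ell(z)$ is at most the second term. $\square$

**Remark 4.5.** The gain can be unbounded. Let $r=2$ and $\Pi=1$, and send one unit from $s$ to $t$. Let $G$ consist of a direct pipe and an $s$–$t$ path of $k\ge2$ pipes, all of conductance $1$. The direct pipe rules out disjoint sequences of length two or more, so building only the path satisfies (3). Numbering the nodes along the path turns (4) into the false inequality $k\ge k^{3/2}$. For two terminals and no compressors, (4) is the classical variational bound on effective conductance.

**Remark 4.6.** The proofs above use only flow conservation, the potential bounds and (2). They therefore cover the operating modes left open in [10, Section 6]. A closed element satisfies (2) trivially. A bypass adds a reverse traversal. A lossless bypass or an open valve satisfies (2) if its traversals are assigned any $\mu_e>0$ and some $\gamma_e\ge(\bar f_e/\mu_e)^r$. The results on level inequalities in Sections 5.2 and 5.3 then hold unchanged.

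## 5 Separation

We first show that the potential cuts themselves are hard to separate over all terminal sets. We then construct a relaxation that implies them, and finally bound the size of every such relaxation from below.

The coefficients may be irrational, and as in [3, 10] we treat them as given numbers. For running times in the bit model, round $\mu_e$, $\theta_{k,e}$ and the numbers $\omega_j$ of Section 5.2 up to rationals, and round $\rho_k$ down. This preserves validity, and Sections 5.2 and 5.3 apply verbatim to the rounded level inequalities.

### 5.1 Hardness of exact separation

**Theorem 5.1.** *Given an instance with $r=2$ and a point $\bar z\in[0,1]^A$, it is strongly NP-hard to decide whether $\bar z$ violates (3) for some terminal sets and some disjoint cut sequence. This holds even for feasible instances with a single entry.*

*Proof.* We reduce from Clique. Let $G_0=(V_0,E_0)$ have $n_0\ge3$ nodes, and let $1\le K\le n_0$ be the required clique size. Put

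$$
\sigma=n_0^{-2},\qquad D=n_0+2-\sigma(K-1),\qquad y=2(1-\sigma)/D .
$$

Every node of $V_0$ becomes an exit with demand $D$, and a new node $s$ is the entry. All potentials lie in $[0,1]$, and all flow bounds are $D^2$. The arcs are:

- for each edge of $E_0$, a pipe with $\mu=2$ and $\bar z=1/2$;
- for each $v\in V_0$, a compressor $(s,v)$ with $\mu=1$, $\gamma=3$ and $\bar z=y$;
- for each $v\in V_0$, a pipe $(s,v)$ with $\mu=D$ and $\bar z=(n_0+1-\deg_{G_0}(v)-y)/D$.

All entries of $\bar z$ lie in $(0,1)$, and all data are ratios of polynomially bounded integers. Building exactly the pipes $(s,v)$ is feasible.

If $F>0$, then $s\in X$ and $Y$ contains an exit $v$. The pipe $(s,v)$ crosses every cut of a sequence, so $k=1$. Let $U=V\setminus S_1$. If (3) is violated, it stays violated when $F$ increases. We may therefore take $X=S_1$ and $Y=U$, which gives the largest value $F=D|U|$.

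Let $e(U)$ be the number of edges of $G_0$ inside $U$. The first term of (3) equals $(n_0+1)|U|-2e(U)$. The second equals $F|U|y/2=(1-\sigma)|U|^2$. Hence (3) is violated exactly if

$$
|U|(|U|-1)-2e(U)<\sigma|U|(|U|-K+1).
$$

The left-hand side is twice the number of non-edges in $U$, and the right-hand side is at most $1$. So the condition holds if and only if $U$ is a clique with at least $K$ nodes. $\square$

### 5.2 Minimum cuts for fixed terminal sets

Let $\omega_0=1$ and $\omega_j=(j+1)^\kappa-2j^\kappa+(j-1)^\kappa\ge0$ for $j\ge1$. Comparing second differences shows that

$$
\sum_{j\ge0}\omega_j\max\{0,x-j\}=\max\{0,x\}^\kappa\qquad(x\in\mathbb Z). \tag{5}
$$

For $c,y\in\mathbb R^{\bar A}_{\ge0}$, the *auxiliary graph* has node set $V\times\{1,\dots,k\}$ and the following arcs:

- $(v,i)\to(v,i+1)$ of infinite capacity, for $v\in V$ and $1\le i<k$;
- $(u,i)\to(v,i+j)$ of capacity $\omega_jc_e$, for $e=(u,v)\in\bar A$ and $1\le i\le i+j\le k$;
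- $(u,k)\to(v,1)$ of capacity $\theta_{k,e}y_e$, for $e=(u,v)\in\bar A$.

**Proposition 5.2.** *For disjoint nonempty $X,Y\subseteq V$, the minimum of $w(\ell)\cdot c+\theta(\ell)\cdot y$ over the $(X,Y)$-admissible $k$-level functions equals the minimum capacity of a cut from $X\times\{1\}$ to $Y\times\{k\}$ in the auxiliary graph.*

*Proof.* The source sides of the cuts of finite capacity are exactly the sets $\{(v,i):\ell_v<i\}$ for admissible $\ell$. Fix $e=(u,v)$ and $j$. An arc of the second kind is cut if and only if $\ell_u<i\le\ell_v-j$, which holds for $\max\{0,\ell_v-\ell_u-j\}$ values of $i$. By (5), these arcs contribute $w_e(\ell)c_e$ in total. The arc of the third kind is cut if and only if $\ell_u<k$ and $\ell_v>0$, so it contributes $\theta_e(\ell)y_e$. $\square$

Taking $c_e=\mu_e\bar z_e$ and $y_e=F\bar z_e$ separates (4) for fixed $X,Y,k$.

For a pair $p$, let $\mathcal K_p$ be the cone of all $(d,c,y)\ge0$ such that

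$$
w(\ell)\cdot c+\theta(\ell)\cdot y\ge\rho_kd\qquad\text{for all }k\le n-1\text{ and all }p\text{-admissible }k\text{-level functions }\ell .
$$

By Proposition 5.2 and the max-flow min-cut theorem, this says that the $k$-th auxiliary graph carries a flow of value $\rho_kd$, for each $k$. The capacities are linear in $(c,y)$. So $\mathcal K_p$ is the projection of a linear system with $O(n^3|A|)$ variables and constraints.

### 5.3 A relaxation for all terminal sets

Lemma 4.3(3) gives $(d_p,c^p,d_pz)\in\mathcal K_p$, where we index $z$ by traversals. We multiply the conditions of that lemma by monomials in $d$ and replace each product by a variable. For a multiset $J$ of pairs, write $d^J=\prod_{p\in J}d_p$, and let $J+p$ be $J$ with one more copy of $p$.

**Definition 5.3 (Lifted relaxation).** Let $m\ge1$. Take nonnegative variables $\hat d_J\in\mathbb R$ and $\hat z_J\in\mathbb R^{\bar A}$ for $|J|\le m$. Take nonnegative variables $\hat c^p_J\in\mathbb R^{\bar A}$ for each pair $p$ and $|J|\le m-1$. Let $\mathcal R_m$ be the set of $z\in\mathbb R^A$ for which the following system is solvable:

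$$
\hat d_\emptyset=1,\qquad \hat z_{\emptyset,e}=z_e,\qquad \sum_p\hat c^p_{\emptyset,e}\le\mu_ez_e\qquad\forall e\in\bar A, \tag{6a}
$$

$$
\sum_{t\in T^-}\xi_{J+(s,t)}=b^+_s\xi_J\quad\forall s\in T^+,\qquad \sum_{s\in T^+}\xi_{J+(s,t)}=b_t^-\xi_J\quad\forall t\in T^-, \tag{6b}
$$

$$
(\hat d_{J+p},\,\hat c^p_J,\,\hat z_{J+p})\in\mathcal K_p\qquad\forall p,\ |J|\le m-1. \tag{6c}
$$

Here (6b) is imposed for each family $\xi\in\{\hat d,\hat z\}\cup\{\hat c^p:p\in T^+\times T^-\}$ and each $J$ for which the variables exist.

**Lemma 5.4.** *The set $\mathcal R_m$ contains every feasible design. It is the projection of a linear system with $O(|T|^{2m}n^3|A|)$ variables and constraints.*

*Proof.* With $d$ and $c$ from Lemma 4.3, set $\hat d_J=d^J$, $\hat z_J=d^Jz$ and $\hat c^p_J=d^Jc^p$. Then (6a), (6b) and (6c) follow from Parts 2, 1 and 3 of that lemma, respectively. There are at most $|T|^{2m}$ choices of $(J,p)$ in (6c), and these constraints dominate the size. $\square$

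The idea of the next proof is rejection sampling. Pick a random unit of flow that starts in $X$, and repeat until the chosen unit ends in $Y$. The probability of $m$ failures decays geometrically. The probability of each sequence of trials is proportional to a monomial in $d$, so the argument can be carried out inside (6), whatever $X$ and $Y$ are.

**Theorem 5.5 (All terminal sets).** *Let $m\ge1$ and $z\in\mathcal R_m$. Let $X,Y$ be any terminal sets, and put*

$$
q=1-\frac{F}{\min\{b^+(X),\,b^-(Y)\}}\in[0,1).
$$

*Then every $(X,Y)$-admissible $k$-level function $\ell$ with $k\le n-1$ satisfies*

$$
W_\ell(z)+\frac{F}{1-q^m}\,\Theta_\ell(z)\ \ge\ F\rho_k. \tag{7}
$$

*Proof.* Fix a solution of (6). Let $M=\min\{b^+(X),b^-(Y)\}$, so that $F=(1-q)M$. Let $I$ be the set of pairs in $X\times Y$. Define a second set $O$ of pairs as follows.

- If $M=b^+(X)$, let $O$ consist of the pairs in $X\times(V\setminus Y)$. Here $b^-(V\setminus Y)=qM$.
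- Otherwise let $O$ consist of the pairs in $(V\setminus X)\times Y$. Here $b^+(V\setminus X)=qM$.

In both cases, (6b) and nonnegativity give, componentwise,

$$
\sum_{p\in I\cup O}\xi_{J+p}=M\xi_J,\qquad \sum_{p\in O}\xi_{J+p}\le qM\xi_J . \tag{8}
$$

For each family $\xi$ put

$$
\xi^{(j)}=M^{-j}\sum_{(p_1,\dots,p_j)\in O^j}\xi_{p_1+\dots+p_j},\qquad \xi^{(0)}=\xi_\emptyset .
$$

Whenever the variables involved exist, (8) implies

$$
\xi^{(j)}\le q^j\xi_\emptyset,\qquad M^{-j}\sum_{(p_1,\dots,p_j)\in O^j}\ \sum_{p\in I}\xi_{p_1+\dots+p_j+p}=M\big(\xi^{(j)}-\xi^{(j+1)}\big). \tag{9}
$$

The function $\ell$ is $p$-admissible for every $p\in I$. For these $p$ and all $|J|\le m-1$, condition (6c) gives

$$
w(\ell)\cdot\hat c^p_J+\theta(\ell)\cdot\hat z_{J+p}\ge\rho_k\hat d_{J+p}.
$$

Take $J=p_1+\dots+p_j$ and multiply by $M^{-j}$. Sum over $p\in I$, over $(p_1,\dots,p_j)\in O^j$ and over $j=0,\dots,m-1$. By the identity in (9), the terms in $\hat z$ and $\hat d$ telescope:

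$$
\sum_{j=0}^{m-1}\sum_{p\in I}w(\ell)\cdot(\hat c^p)^{(j)}+M\,\theta(\ell)\cdot\big(\hat z_\emptyset-\hat z^{(m)}\big)\ \ge\ M\rho_k\big(1-\hat d^{(m)}\big).
$$

By the inequality in (9) and by (6a), the first term is at most $(1+q+\dots+q^{m-1})W_\ell(z)$. The second is at most $M\Theta_\ell(z)$. Finally, $\hat d^{(m)}\le q^m$. Therefore

$$
\frac{1-q^m}{1-q}\,W_\ell(z)+M\Theta_\ell(z)\ge M\rho_k(1-q^m).
$$

Multiplying by $(1-q)/(1-q^m)$ gives (7). $\square$

**Corollary 5.6.** *Let $\bar z\in[0,1]^A$ and $m\ge1$. In time polynomial in the input size and $|T|^m$, one can either find a linear inequality that is valid for all feasible designs and violated by $\bar z$, or certify that $\bar z\in\mathcal R_m$. In the second case, the following hold for all terminal sets, all $k\le n-1$, all admissible $\ell$ and $0<\varepsilon<1$.*

1. *If there is a single entry or a single exit, then $\bar z$ satisfies (4), already for $m=1$.*
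2. *If $m\ge1/\varepsilon$, then $\bar z$ satisfies (4) with right-hand side $(F-\varepsilon B)\rho_k$.*
3. *If $mF\ge\min\{b^+(X),b^-(Y)\}\ln(1/\varepsilon)$, then $\bar z$ satisfies (4) with right-hand side $(1-\varepsilon)F\rho_k$.*

*For $r=2$, the same statements hold for all potential cuts (3).*

*Proof.* Solve the linear system (6) with $z=\bar z$. If it is infeasible, a Farkas certificate yields an inequality in $z$ that is valid for $\mathcal R_m$ and violated by $\bar z$.

With a single entry, $F>0$ forces $b^+(X)=B$. Then $F=b^-(Y)$ and $q=0$. The case of a single exit is symmetric. This proves Part 1.

In general, (7) implies $W_\ell(\bar z)+F\Theta_\ell(\bar z)\ge(1-q^m)F\rho_k$. With $M$ as above, $q^m\le\exp(-mF/M)$, which gives Part 3. Moreover $Fq^m\le F\exp(-mF/B)\le B/m$, which gives Part 2. The last claim follows from Proposition 4.4. $\square$

Without compressors we have $\Theta_\ell=0$. In that case $\mathcal R_1$ implies all inequalities of [3], for any number of entries and exits.

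### 5.4 A lower bound for linear relaxations

We now show that the size in Corollary 5.6 must grow exponentially with $1/\varepsilon$. The proof follows the plan of Rothvoss [13], with partitions into balanced groups in place of perfect matchings.

Fix $h=97$. For $N\ge1$ let $B=2h-1+3N(h-2)$, and let $T$ consist of $B$ entries of balance $1$ and $B$ exits of balance $-1$. A *group* is a nonempty set with equally many entries and exits, at most $2h$ of each. A *partition* always means a partition into groups. A *side* is a set $U\subseteq T$ with $b(U)=1$.

A group *leaves* $U$ if it has an entry in $U$ and an exit outside $U$. Let $\chi(\mathcal P,U)$ be the number of groups of the partition $\mathcal P$ that leave $U$. If $\mathcal P$ covers $U$, then $\chi(\mathcal P,U)\ge1$, because some group meets $U$ in a set of positive balance.

A *cell* is a group with $h-2$ entries, and a *double cell* is a group with $2(h-2)$ entries. A *frame* divides $T$ into

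- $h$ *forward* pairs and $h-1$ *backward* pairs, each consisting of one entry and one exit;
- $N$ cells;
- $N$ double cells.

The *core* $Z$ is the union of the $2h-1$ pairs, and $\mathcal P^*$ is its partition into these pairs. Let $C$ consist of the entries of the forward pairs and the exits of the backward pairs. Then $C$ is a side and $\chi(\mathcal P^*,C)=h$.

A *triple* $H$ consists of two forward pairs and one backward pair. Let $Z_H$ be the core without the six nodes of $H$, which is a double cell. The set $C_H=C\cap Z_H$ is a cell, and $U_H=C\setminus Z_H$ is a side. The partition $\mathcal P_H=H\cup\{C_H,Z_H\setminus C_H\}$ satisfies $\chi(\mathcal P_H,U_H)=2$.

Given a frame, we *complete* a partition $\mathcal P_0$ of the core by adding the $N$ cells as groups, together with a uniformly random partition of each of the $N$ double cells. We complete a side $U_0\subseteq Z$ by adding each of the $N$ cells with probability $1/2$. All choices are independent, and completion does not change $\chi$.

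Let $\varphi$ and $\psi$ be functions with values in $[0,1]$ on the partitions of $T$ and on the sides, respectively. Write $\bar\varphi(\mathcal P_0)$ and $\bar\psi(U_0)$ for their expectations over the completions. For a uniformly random frame and triple, define

$$
E_2=\mathbb E\big[\bar\varphi(\mathcal P_H)\bar\psi(U_H)\big],\quad E_h=\mathbb E\big[\bar\varphi(\mathcal P^*)\bar\psi(C)\big],\quad E_1=\mathbb E\Big[\sum_{\chi(\mathcal P_0,U_0)=1}\bar\varphi(\mathcal P_0)\bar\psi(U_0)\Big].
$$

The last sum runs over partitions and sides of the core. Its number of terms, $L$, does not depend on $N$.

We need the following form of a standard entropy estimate, compare [13].

**Lemma 5.7.** *Let $\Omega$ be a finite set and $g:\Omega^N\to[0,1]$. For uniform $x\in\Omega^N$ put $g_i(\omega)=\mathbb E[g(x)\mid x_i=\omega]$. Call $i$ biased if $\max g_i>2\min g_i$. Then, with $\zeta=1/(54|\Omega|^3)$,*

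$$
\frac1N\sum_{i\text{ biased}}\max g_i\le\frac1{4N}\sum_{i=1}^N\min g_i+|\Omega|\exp(-\zeta N).
$$

*Proof.* Let $\bar g=\mathbb E[g]$. Since $g_i\le|\Omega|\bar g$, we may assume $\bar g>\exp(-\zeta N)$. The distribution with density $g/\bar g$ then has relative entropy at most $\zeta N$ with respect to the uniform distribution. Hence the relative entropies of its marginals sum to at most $\zeta N$.

If $i$ is biased, then $|g_i(\omega)/\bar g-1|>1/3$ for some $\omega$. By Pinsker's inequality, the $i$-th marginal has relative entropy at least $2/(9|\Omega|^2)$. So at most a fraction $1/(12|\Omega|)$ of the indices is biased, and the left-hand side is at most $\bar g/12$. Every other index has $\min g_i\ge\bar g/2$, so the right-hand side is at least $11\bar g/96$. $\square$

**Lemma 5.8.** *There are constants $c_0,\zeta_0>0$ such that, for all $N$, $\varphi$ and $\psi$,*

$$
E_2\le\frac{E_h}{2h}+4E_1+c_0\exp(-\zeta_0N).
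$$

*Proof.* Call a triple $H$ *good* for a frame if

- (i) $\bar\psi(U_H)\le2\bar\psi(C)$, and
- (ii) $\bar\varphi(\mathcal P_H)\le2\bar\varphi(H\cup\mathcal Q)$ for every partition $\mathcal Q$ of $Z_H$.

We bound three contributions to $E_2$.

*Triples violating (i).* Condition on $H$, on the cell $Z_H\setminus C_H$, on the $N$ double cells, and on the unordered family formed by $C_H$ and the $N$ cells of the frame. This fixes $\bar\varphi(\mathcal P_H)$. By symmetry, $C_H$ is uniform among the $N+1$ members of the family.

For $x\in\{0,1\}^{N+1}$, let $g(x)$ be the value of $\psi$ on the union of $U_H$ with the members selected by $x$. If $C_H$ is member $i$, then $\bar\psi(U_H)=g_i(0)$ and $\bar\psi(C)=g_i(1)$. So (i) fails only for biased $i$. Apply Lemma 5.7, multiply by $\bar\varphi(\mathcal P_H)\le1$, and take expectations. The contribution is at most $E_2/4+c_1\exp(-\zeta_0N)$ for suitable constants $c_1,\zeta_0>0$.

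*Triples violating (ii).* Condition on $H$, on the $N$ cells, and on the unordered family formed by $Z_H$ and the $N$ double cells. This fixes $\bar\psi(U_H)$, and $Z_H$ is uniform in the family. Identify the partitions of each member with one fixed set $\Omega$, whose size depends only on $h$.

For $x\in\Omega^{N+1}$, let $g(x)$ be the value of $\varphi$ on the partition formed by $H$, the $N$ cells and $x$. If $Z_H$ is member $i$, then $\bar\varphi(H\cup\mathcal Q)=g_i(\mathcal Q)$ for all $\mathcal Q$. In particular, $\bar\varphi(\mathcal P_H)$ lies between $\min g_i$ and $\max g_i$, and (ii) fails only for biased $i$. After adjusting the constants, Lemma 5.7 again bounds the contribution by $E_2/4+c_1\exp(-\zeta_0N)$.

*Good triples.* Fix a frame that has a good triple, and let $H_0$ maximize $\bar\psi(U_{H_0})$ among the good triples. Write $U_{H_0}=\{s_1,s_2,t\}$, where $t$ is the exit.

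Of the $\binom h2(h-1)$ triples, at most $(h-1)+2(h-2)$ share two or more pairs with $H_0$. This is a fraction of at most $6/(h(h-1))$. By (i) and (ii), each good one among them has $\bar\varphi(\mathcal P_H)\bar\psi(U_H)\le4\bar\varphi(\mathcal P^*)\bar\psi(C)$.

Now let $H$ be good and share at most one pair with $H_0$. If it shares no forward pair, then $s_1,s_2\in Z_H$, and we put $\mathcal Q=\{Z_H\}$. If it shares the forward pair containing, say, $s_2$, then $s_1,t\in Z_H$, and we put $\mathcal Q=\{\{s_1,t\},Z_H\setminus\{s_1,t\}\}$. In both cases $\chi(H\cup\mathcal Q,U_{H_0})=1$. By (ii) and the choice of $H_0$,

$$
\bar\varphi(\mathcal P_H)\bar\psi(U_H)\le2\bar\varphi(H\cup\mathcal Q)\bar\psi(U_{H_0}),
$$

which is twice a term of the sum that defines $E_1$.

Adding the three contributions gives

$$
E_2\le\frac{E_2}2+2c_1\exp(-\zeta_0N)+\frac{24}{h(h-1)}E_h+2E_1 .
$$

Since $h-1=96$, the claim follows with $c_0=4c_1$. $\square$

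**Theorem 5.9.** *There is a constant $\eta>0$ such that, for infinitely many $B$, there is an instance with $r=2$, $\Pi=1$, $B$ unit entries, $B$ unit exits and size polynomial in $B$ that has the following property. Suppose a polyhedron $\mathcal R$ contains all feasible designs and satisfies every potential cut with $k=F=1$, with the right-hand side lowered from $1$ to $1-\eta$. Then every linear system that projects onto $\mathcal R$ has $2^{\Omega(B)}$ inequalities.*

*Proof.* Let $\eta=1/(32L)$ and take $T$ as above. All potentials lie in $[0,1]$ and all flow bounds are $2h$. For every group $K$, add two nodes $u_K,v_K$ of balance $0$ and the following arcs:

- a compressor $a_K=(u_K,v_K)$ with $\mu=\eta$ and $\gamma=1+(2h/\eta)^2$;
- *connectors* $(s,u_K)$ for the entries $s\in K$ and $(v_K,t)$ for the exits $t\in K$. These are compressor arcs with conductance $1$ and maximal boost $0$.

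The number of groups is polynomial in $B$.

A partition $\mathcal P$ of $T$ gives a feasible design. Build the arcs of its groups and send one unit over each built connector. Give potential $1$ to the entries and the nodes $v_K$, and potential $0$ to all other nodes. A built arc $a_K$ carries at most $2h$ units, so its boost suffices.

A side $U$ gives a node set $S$. Add to $U$ the node $u_K$ whenever $K$ has an entry in $U$. Add $v_K$ as well if, in addition, all exits of $K$ lie in $U$. Then $b(S)=1$. No connector leaves $S$, no arc $a_K$ enters $S$, and $a_K$ leaves $S$ exactly if $K$ leaves $U$.

Consider the potential cut with $k=1$, $X=S_1=S$ and $Y=V\setminus S$. The arcs $a_K$ that leave $S$ have the common coefficient $\eta+1-(1+\gamma)^{-1/2}\in(0,1+\eta]$, and all other coefficients vanish. So $\mathcal R$ satisfies

$$
\sum_{K\text{ leaves }U}z_{a_K}\ge\frac{1-\eta}{1+\eta}\ge1-2\eta .
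$$

The slack of the design of $\mathcal P$ with respect to the bound $1-2\eta$ is $\chi(\mathcal P,U)-1+2\eta\le B$.

Suppose $\mathcal R$ is the projection of a system with $\nu$ inequalities and any number of equations. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the $\nu$ slacks of the system and the constant $1$. So the matrix with entries $\chi(\mathcal P,U)-1+2\eta$ is a sum of at most $\nu+1$ nonnegative matrices of rank one [17, 5]. Write each of them as $\sigma\varphi(\mathcal P)\psi(U)$, where $\varphi,\psi$ take values in $[0,1]$ and $\sigma\le B$ is its largest entry.

Multiply Lemma 5.8 by $\sigma$ and sum over these matrices. Completions are independent and preserve $\chi$. Hence the sums of $\sigma E_2$, $\sigma E_h$ and $\sigma E_1$ are $1+2\eta$, $h-1+2\eta$ and $2\eta L$, respectively. We obtain

$$
1\le\tfrac12+8\eta L+(\nu+1)Bc_0\exp(-\zeta_0N).
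$$

Since $8\eta L=1/4$ and $N=\Theta(B)$, it follows that $\nu=2^{\Omega(B)}$. $\square$

For $\varepsilon=\eta/B$, the guarantee of Corollary 5.6(2) implies the hypothesis of Theorem 5.9. On these instances, every linear relaxation with that guarantee therefore has size $2^{\Omega(1/\varepsilon)}$. The size of $\mathcal R_{\lceil1/\varepsilon\rceil}$ matches this up to a logarithmic factor in the exponent.

## 6 Outlook

With compressors, the potential cuts cannot be separated exactly over all terminal sets in polynomial time unless P = NP. With one entry or one exit, they can all be enforced in polynomial time through a larger class of valid inequalities. In general networks they can be enforced up to any fixed fraction of the total supply, and linear relaxations of polynomial size cannot enforce them exactly.

Theorem 5.9 concerns the size of linear formulations. It does not exclude a polynomial-time algorithm that, in every network, returns some violated valid inequality whenever a potential cut is violated. We do not know whether such an algorithm exists.

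We have not carried out computations. Even $\mathcal R_1$ is large when written out in full, so an implementation would probably generate the constraints of the cones $\mathcal K_p$ on demand by Proposition 5.2. Its effect on branch-and-cut remains to be tested.
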